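# Particle Gibbs with Inexact Ancestor Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Gibbs with ancestor sampling (PGAS) and particle Gibbs with backward simulation (PGBS) use the same backward weights. In non-Markovian models, and when the transition density is intractable, these weights are often approximated, and the samplers then converge to the wrong distribution. We determine the size of this error for models with bounded weights and weakly decaying memory. For every record length $T$ and every number of particles $N\ge2$, weight errors of size $\varepsilon$, of any origin, move the stationary law of PGAS by $O(T\varepsilon^2/N)$ in relative entropy. For PGBS the order is $T\varepsilon^2$, whatever the number of particles. In state-space models with an approximate transition density, the order for PGAS improves to $T\varepsilon^2/N^2$. All three orders are attained.

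## 1 Introduction

Particle Markov chain Monte Carlo [1] turns a sequential Monte Carlo (SMC) sampler into a Markov kernel on trajectories of a latent process. Two such kernels work well on long records with few particles: PGBS [2] and PGAS [3, 4]. Both repeatedly attach a given future to one of $N$ simulated pasts, and both choose the past with the same backward weights.

These weights are often out of reach. In a non-Markovian model they make the cost quadratic in $T$, and in a model defined by a simulator they involve a density that cannot be evaluated. Lindsten, Jordan and Schön [4] proposed to truncate them. They bounded the error of a single draw, and found in experiments that truncated PGAS was up to ten times more accurate than truncated PGBS. They left open how errors in the weights, from truncation or from an approximate transition density, affect either sampler [4, Section 8].

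Later convergence theory concerns exact weights. The bounds in [6, 7] need $N$ to grow with $T$. For strongly mixing Markov models and sufficiently large fixed $N$, mixing times of order $T$ and then $\log T$ were proved in [8, 9]. Rejuvenation [10] and Metropolized moves [11] modify the backward step while keeping it exact for the model being targeted. General perturbation theory [12] bounds the stationary error by the distance between two kernels, but does not supply its dependence on $N$ and $T$. To our knowledge, the question in [4] has remained open.

We answer it as follows. If each approximate draw has relative entropy at most $\varepsilon^2$ from the exact one, the worst-case relative entropy of the stationary law from the target has these orders:

| Source of error | PGBS | PGAS |
|---|---|---|
| Arbitrary, including truncation in non-Markovian models | $T\varepsilon^2$ | $T\varepsilon^2/N$ |
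| Transition density of a state-space model, with relative error $\varepsilon$ | $T\varepsilon^2$ | $T\varepsilon^2/N^2$ |

Thus the average marginal error of PGAS is small, uniformly in $T$, if *either* the weights are accurate *or* the number of particles is large. PGBS needs accurate weights.

Informally, an error in PGAS touches only one particle. However, when $T\gg N$ the returned trajectory passes through that particle many times, and it is fed back into the next iteration. We control this feedback by following relative entropy through a sweep. The argument adapts the bisection method for spin systems [13–15] so that it needs no forgetting property of the particle system.

Sections 2 and 3 define the samplers, and Section 4 proves the general bounds. State-space and non-Markovian models are treated in Sections 5 and 6. Section 7 gives lower bounds and Section 8 concludes.

## 2 Sequential Monte Carlo

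Let $\mathsf X$ be a standard Borel space with a dominating measure $dx$. Let $\gamma_t$ be strictly positive unnormalized densities on $\mathsf X^t$, with $\gamma_0=1$. The target is $\pi=\gamma_T/Z$. Given strictly positive proposal densities $r_t$, put
$$W_t(p,x)=\frac{\gamma_t(p,x)}{\gamma_{t-1}(p)\,r_t(x\mid p)},\qquad H_t(p,z)=\frac{\gamma_T(p,z)}{\gamma_t(p)}.$$
Here $p$ denotes a past and $z$ a future, of the appropriate lengths. Then $H_T=1$ and
$$H_{t-1}(p,(x,z))=r_t(x\mid p)\,W_t(p,x)\,H_t((p,x),z).\tag{1}$$

At time $t$, an SMC sampler holds paths $p_t^1,\dots,p_t^N$, weights $w_t^i=W_t(p_t^i)$ and normalized weights $\bar w_t(i)$. Generation $\xi_t$ consists of $N$ pairs $\xi_t^i=(a_t^i,x_t^i)$, drawn independently from
$$M_t(a,x)=\bar w_{t-1}(a)\,r_t(x\mid p_{t-1}^a),$$
and $p_t^i=(p_{t-1}^{a_t^i},x_t^i)$. At $t=1$ there are no ancestors and $M_1=r_1$. We write $\psi_t$ for the density of $\xi_{1:t}$, and $\hat Z_t=\prod_{s\le t}N^{-1}\sum_iw_s^i$.

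## 3 The inexact kernels

### 3.1 Ancestor sampling and backward simulation

The backward weights for a future $z$ are
$$\rho_t(i\mid z)=\frac{w_t^iH_t(p_t^i,z)}{\sum_lw_t^lH_t(p_t^l,z)}.$$
Both samplers take a reference trajectory $X'$, set $x_t^N=X_t'$, and draw the other $N-1$ particles from $M_t$.

- **PGAS** draws $a_{t+1}^N$ from $\rho_t(\cdot\mid X'_{t+1:T})$. It returns $X^\star=p_T^k$, where $k\sim\bar w_T$.
- **PGBS** sets $a_{t+1}^N=N$. Afterwards, for $t=T,\dots,1$, it draws $j_t$ from $\rho_t(\cdot\mid X^\star_{t+1:T})$ and sets $X_t^\star=x_t^{j_t}$.

### 3.2 Approximate weights

Write $D(\cdot\|\cdot)$ for relative entropy.

**Definition 1.** An *inexact* sampler replaces $\rho_t$, for $t<T$, by a probability vector $\hat\rho_t$. In PGAS this is any measurable function of $X'$ and $\xi_{1:t}$. In PGBS it is any measurable function of $\xi_{1:T}$ and $j_{t+1:T}$. The resulting kernels are $\hat P_{\rm AS}$ and $\hat P_{\rm BS}$. The *weight error* of an iteration started from $X'\sim\mu$ is
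$$\mathcal E(\mu)=\sum_{t=1}^{T-1}e_t,\qquad e_t=\hat{\mathbb E}\,D(\hat\rho_t\|\rho_t),$$
where $\hat{\mathbb E}$ is expectation under the inexact sampler in question. We set $e_0=e_T=0$.

*Truncation at level $\ell$* [4] is the choice
$$\hat\rho_t(i)\propto w_t^i\,\gamma_{t+\ell}(p_t^i,z_{1:\ell})/\gamma_t(p_t^i),$$
with exact weights when $t+\ell\ge T$.

### 3.3 The effect of truncation on PGBS and on PGAS

Let $\mathsf X=\{-1,1\}$, take uniform proposals, and put
$$\gamma_t(x_{1:t})=2^{-t}\exp\Big(\beta\sum_{s\le t-\ell-1}x_s\Big).$$
The states are independent and uniform under the prior, and each is observed with noise after a delay of $\ell+1$ steps.

With truncation at level $\ell$, the vector $\hat\rho_t$ depends only on $\xi_{1:t-1}$ and $a_t^{1:N}$. In PGBS we may therefore draw $j_t$ before revealing $x_t^{1:N}$. If the reference is uniform, these values are uniform and independent of everything revealed earlier, so the output is uniform too.

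Hence, **for every $N$, truncated PGBS leaves the prior invariant**. Its relative entropy from $\pi$ is $(T-\ell-1)\log\cosh\beta$. The truncation omits only the factor $e^{\beta x_t^i}$, so $e_t\le\beta^2/2$ by Hoeffding's lemma. Theorem 1 will show that PGAS, with the same weights, has error $O(T\beta^2/N)$.

## 4 Theoretical analysis

### 4.1 Stationary error

We measure the memory of the target by
$$m_\ell=\sup\,\log\frac{\pi(p,z)\,\pi(p',z')}{\pi(p,z')\,\pi(p',z)}.$$
The supremum is over all $t$, all $p,p'\in\mathsf X^t$, and all $z,z'\in\mathsf X^{T-t}$ whose first $\ell$ coordinates agree. Fix $\kappa\ge2$.

**(A1)** $W_t(p)\le\kappa W_t(p')$ and $H_t(p,z)\le\kappa H_t(p',z)$ for all $t,p,p',z$.

**(A2)** $\sum_{\ell\ge1}m_\ell/\ell\le\kappa$.

**(A3)** $\kappa^{-1}\rho_t\le\hat\rho_t\le\kappa\rho_t$.

For a Markov model, (A1) is a version of the usual strong mixing condition, and (A2) is automatic. None of the assumptions requires weak dependence or small errors. Below, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

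**Theorem 1.** *Assume (A1)–(A3). There is $\lambda<1$, depending only on $\kappa$, such that for all $T$, all $N\ge2$ and all laws $\mu$,*
$$D(\mu\hat P_{\rm AS}\|\pi)\le\lambda\,D(\mu\|\pi)+\frac CN\,\mathcal E(\mu).\tag{2}$$
*The kernel $\hat P_{\rm AS}$ has a unique invariant law $\hat\pi$. Writing $\hat\pi_t,\pi_t$ for the marginals of $x_t$, we have*
$$D(\hat\pi\|\pi)\le\frac CN\,\mathcal E(\hat\pi),\qquad\sum_{t=1}^T\|\hat\pi_t-\pi_t\|_{\rm TV}^2\le\frac CN\,\mathcal E(\hat\pi).\tag{3}$$

**Theorem 2.** *The same statements hold for $\hat P_{\rm BS}$, with $C$ in place of $C/N$.*

Since $e_t\le\log\kappa$, the root mean square marginal error of PGAS is $O(N^{-1/2})$, uniformly in $T$, for every rule satisfying (A3).

### 4.2 The exact samplers

In the proofs we relabel each generation by an independent uniform permutation, which does not change the output. The reference then occupies a uniform position $b_t$, independent of the past. Define
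$$\phi_t(\xi_{1:t},b,z)=\psi_t(\xi_{1:t})\,\frac{\hat Z_{t-1}}{NZ}\,w_t^b\,H_t(p_t^b,z).\tag{4}$$
The next lemma is a form of the standard extended target argument [1, 2, 4].

**Lemma 1.** *Let $X'\sim\pi$ and use exact weights. Then $\phi_t$ is the density of $(\xi_{1:t},b_t,X'_{t+1:T})$ in PGAS, and of $(\xi_{1:t},j_t,X^\star_{t+1:T})$ in PGBS.*

*Proof.* The claim for PGAS at $t=1$ is immediate. By (1),
$$\phi_t(\xi_{1:t},b,z)=\phi_{t-1}\big(\xi_{1:t-1},a_t^b,(x_t^b,z)\big)\,\frac1N\prod_{i\ne b}M_t(\xi_t^i).$$
Also, $\rho_t$ is the conditional law of $b$ under $\phi_t$, so keeping this index and redrawing it from $\rho_t$ both preserve $\phi_t$. By induction, the forward passes of both samplers have densities $\phi_t$. Reading the identity in reverse gives the claim for the backward pass. ∎

That the samplers share an extended target is known; see [16, Appendix A.2]. We record a consequence that needs none of (A1)–(A3).

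**Proposition 1.** *The exact kernels satisfy $\pi(dx)P_{\rm AS}(x,dy)=\pi(dy)P_{\rm BS}(y,dx)$. In particular, every square-integrable function has the same stationary autocorrelations under both.*

*Proof.* The pairs $(\xi_{1:t},X'_{t+1:T})$, $0\le t\le T$, form a Markov chain in PGAS. So do the pairs $(\xi_{1:t},X^\star_{t+1:T})$ in PGBS. By Lemma 1, consecutive states have the same joint law in both chains, so the chains have the same law. Given $\xi_{1:T}$, the remaining trajectory is in both cases an independent ancestral path drawn with weights $\bar w_T$. It is the output in PGAS and the input in PGBS. ∎

### 4.3 Entropy along a sweep

Let $\hat{\mathbb P}$ be the law of an inexact iteration started from $\mu$, and $\mathbb P$ that of an exact iteration started from $\pi$. We may assume $D(\mu\|\pi)<\infty$, so that $D(\hat{\mathbb P}\|\mathbb P)<\infty$ by (A3).

For a random element $U$, let $D(U)$ be the relative entropy between its laws under $\hat{\mathbb P}$ and $\mathbb P$. Let $D(U\mid V)=D(U,V)-D(V)$ be the conditional version.

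A sweep exchanges the coordinates $X_t$ of a trajectory, one at a time, for particle variables $G_t$. Put $D_t=D(G_{1:t},X_{t+1:T})$ and
$$I_t=D(X_t\mid G_{1:t-1},X_{t+1:T}),\qquad J_t=D(G_t\mid G_{1:t-1},X_{t+1:T}).$$
The chain rule gives
$$D_t-D_{t-1}=J_t-I_t.\tag{5}$$

**Lemma 2.** *Assume (A1) and (A2). Suppose that under $\mathbb P$, for each $0\le t<T$, the law of $X_{t+1:T}$ given $G_{1:t}$ is a mixture of the laws $\pi(\cdot\mid p)$, $p\in\mathsf X^t$. Then*
$$D_0\le C\sum_t(I_t+J_t),\qquad\sum_tD(X_t)\le CD_0.$$

The constants do not depend on what the $G_t$ are, which is why our bounds are uniform in $N$.

To compare $I_t$ and $J_t$, put $d(s,v)=s\log(s/v)-s+v$ and $\Psi(s)=d(s,1)$. Recall that among $\mathcal O$-measurable variables $F$, the quantity $E\,d(h,F)$ is minimized by $F=E[h\mid\mathcal O]$.

**Lemma 3.**

*(a) Let $h\ge0$ with $Eh=1$ and $E\Psi(h)<\infty$. Let $k^{-1}\le u\le k$ with $E[u\mid h]=1$, and let $F=E[hu\mid\mathcal O]$ for a σ-field $\mathcal O$. Then*
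$$E\Psi(F)\le E\Psi(h)-c_kE\,d(h,F)+C_kE[h(u-1)^2].$$

*(b) Let $(b,y^{1:N})$ have density proportional to $q_b(y^b)\prod_i\nu_i(y^i)$, where the $\nu_i$ are probability densities and $0<q_i(y)\le kq_j(y')$ for all $i,j,y,y'$. If $g=g(b,y^b)$ has mean zero, then*
$$E\big[E(g\mid y^{1:N})^2\big]\le k^2\,Eg^2/N.$$

*(c) For each $\eta>0$ there is $C_\eta$ such that $\Psi(v)\le(1+\eta)\Psi(s)+C_\eta(v-s)^2$ for all $s,v\ge0$.*

Both lemmas are proved in Appendix A.

### 4.4 Ancestor sampling

For PGAS we take $X=X'$, and let $G_t$ be the list of *resampled* paths,
$$G_t=\big(p_t^{a_{t+1}^i}\big)_{i=1}^N.$$
This list omits the position of the reference, and it omits all particles without offspring. The first omission will give the factor $1/N$, and the second will give the contraction.

Let $G_0$ be a list of empty paths. At time $T$, add a resampling step with weights $\rho_T=\bar w_T$, and take the first entry of $G_T$ as the output.

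Sum (4) over its index and multiply by the law of $(b_{t+1},a_{t+1}^{1:N})$. This shows that
$$\mathbb P(b_{t+1}=b,\ X'_{t+1:T}\in dz\mid G_{1:t})\propto H_t(G_t^b,z)\,dz.\tag{6}$$
Hence Lemma 2 applies.

**Lemma 4.** $J_t\le(1-c)I_t+C(e_{t-1}+e_t)/N$.

*Proof.* Condition on $Y=(G_{1:t-1},X'_{t+1:T})$, and let $E$ denote conditional expectation under $\mathbb P$. Write $R^i=G_{t-1}^i$ and $z=X'_{t+1:T}$. The variables of this step are $x=X_t'$, the positions $b=b_t$ and $b'=b_{t+1}$, the values $x^i=x_t^i$ with $x^b=x$, and the ancestors $a^i=a_{t+1}^i$.

*(i) The two conditional laws.* By (6), the density under $\mathbb P$ is proportional to
$$H_{t-1}(R^b,(x,z))\prod_{i\ne b}r_t(x^i\mid R^i)\ \times\ \rho_t(a^{b'}\mid z)\prod_{i\ne b'}\bar w_t(a^i).\tag{7}$$
Put $q_i(y)=W_t(R^i,y)H_t((R^i,y),z)$. Any two values of $q$ differ by a factor of at most $\kappa^2$. By (1), the first half of (7) equals $q_b(x^b)\prod_ir_t(x^i\mid R^i)$. Moreover, $\rho_t(i\mid z)\propto q_i(x^i)$.

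Relative to this law, $\hat{\mathbb P}(\cdot\mid Y)$ has density $h(x)u_1u_2$. Here $h$ is the density ratio for $x$, $u_1$ is the ratio for $b$ given $x$, and $u_2$ is the ratio for $a^{b'}$ given $(b,x^{1:N})$. All other draws have the same conditional laws under both measures. The ratio $u_2$ is an average of $\hat\rho_t/\rho_t$, so it lies in $[\kappa^{-1},\kappa]$.

To bound $u_1$, condition on $X'$, the whole history through time $t-1$, and $a_t^{1:N}$. The two laws of $b$ are then proportional to
$$\hat\rho_{t-1}(a_t^b)/\bar w_{t-1}(a_t^b)\quad\text{and}\quad\rho_{t-1}(a_t^b)/\bar w_{t-1}(a_t^b).$$
Their ratio lies in $[\kappa^{-2},\kappa^2]$, and by the chain rule their mean relative entropy is at most $e_{t-1}$. The second law depends only on $(Y,x)$, so both facts survive averaging over the additional conditioning.

Put $u=u_1u_2$ and
$$I=E\Psi(h),\qquad J=E\Psi(E[hu\mid G_t]),\qquad e=E[h\Psi(u_1)]+E[hu_1\Psi(u_2)].$$
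Averaged over $Y$ under $\hat{\mathbb P}$, these give $I_t$, $J_t$ and at most $e_{t-1}+e_t$. It suffices to prove $J\le(1-c)I+Ce/N$.

*(ii) The reference may leave no offspring.* Let $A=\{b\notin\{a^1,\dots,a^N\}\}$. By (A1), its probability under (7) is at least
$$(1+\kappa^2)^{-1}\Big(1+\frac\kappa{N-1}\Big)^{-(N-1)}\ge c.$$
Let $\omega=(b,(x^i)_{i\ne b},b',a^{1:N})$. On $A$, the list $G_t$ is a function of $\omega$.

On $A$, changing $x$ alters the conditional density of $\omega$ by at most a constant factor. Indeed, the probability of $b$ given $x$ lies in $[1/(\kappa N),\kappa/N]$. In the second half of (7), only the normalizing sums involve $x$, and their product changes by a factor of at most $(1+\kappa^2)e^\kappa$. So on $A$ the law of $(x,\omega)$ dominates $c$ times the product of its marginals. For any function $F\ge0$, it follows that
$$E[\mathbf 1_A\,d(h(x),F(\omega))]\ge c\inf_vE\,d(h,v)=cI.\tag{8}$$

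For a large constant $B$, let $\tilde u=u$ on $\{h>B\}$ and $\tilde u=1$ elsewhere. Then $E[\tilde u\mid x]=1$ and
$$E[h(\tilde u-1)^2]\le\kappa^6E[h\mathbf 1_{h>B}]\le\frac{\kappa^6I}{\log B-1}.$$
Apply Lemma 3(a) with the σ-field that reveals $\omega$, and reveals $x$ only outside $A$. The list $G_t$ is measurable with respect to it. Jensen's inequality and (8) give, for $B$ large enough in terms of $\kappa$,
$$E\Psi(E[h\tilde u\mid G_t])\le(1-c)I.\tag{9}$$

*(iii) The remaining error is spread over $N$ particles.* We have $hu-h\tilde u=g_1+g_2$, where
$$g_1=h\mathbf 1_{h\le B}(u_1-1),\qquad g_2=h\mathbf 1_{h\le B}\,u_1(u_2-1).$$
Since $u_1$ and $u_2$ are bounded, $Eg_1^2+Eg_2^2\le CBe$.

The variable $g_1$ is a centered function of $(b,x^b)$. Apply Lemma 3(b) to $(b,x^{1:N})$, noting that $G_t$ is independent of $b$ given $x^{1:N}$.

Given $(b,x^{1:N})$, the variable $g_2$ is a centered function of $a^{b'}$. Apply Lemma 3(b) conditionally to $(b',a^{1:N})$, with $\nu_i=\bar w_t$ and $q=\rho_t/\bar w_t$. Together with Jensen's inequality, the two applications yield
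$$E\big[E(g_1+g_2\mid G_t)^2\big]\le Ce/N.\tag{10}$$
Combining (9) and (10) by Lemma 3(c), with $\eta$ small, finishes the proof. ∎

*Proof (Theorem 1).* We have $D_0=D(\mu\|\pi)$ and $D(\mu\hat P_{\rm AS}\|\pi)\le D_T$. By (5) and Lemmas 2 and 4,
$$D_T\le D_0-c\sum_tI_t+\frac CN\mathcal E(\mu),\qquad D_0\le C\sum_tI_t+\frac CN\mathcal E(\mu).$$
Eliminating $\sum_tI_t$ gives (2).

By (1) and (A1), $r_t(x\mid p)\le\kappa^3r_t(x\mid p')$. Every index is drawn with probability at least $1/(\kappa^3N)$. Considering the event that the output uses the first non-reference particle at every time, we see that the kernel dominates a positive multiple of a fixed product measure. It is therefore uniformly ergodic, with a unique invariant law $\hat\pi$.

Since $\mathcal E\le T\log\kappa$, inequality (2) bounds $D(\pi\hat P_{\rm AS}^n\|\pi)$ uniformly in $n$. Lower semicontinuity gives $D(\hat\pi\|\pi)<\infty$. Taking $\mu=\hat\pi$ in (2) proves the first bound in (3). The second follows from Lemma 2 and Pinsker's inequality. ∎

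### 4.5 Backward simulation

*Proof (Theorem 2).* Take $X=X^\star$ and $G_t=\xi_t$. Lemma 2 applies by Lemma 1. Now $D_0=D(\mu\hat P_{\rm BS}\|\pi)$, and $D_T\le D(\mu\|\pi)$ because the forward pass is exact.

Let $\bar\rho_t$ be the law of $j_t$ given $(\xi_{1:t},X^\star_{t+1:T})$ under $\hat{\mathbb P}$. By convexity, $\bar e_t:=\hat{\mathbb E}D(\bar\rho_t\|\rho_t)\le e_t$.

Condition on $(\xi_{1:t-1},X^\star_{t+1:T})$ and drop the index $t$. Let $Q$ be the law under which $j$ is uniform and, independently, $\xi\sim M^{\otimes N}$. By (4), the exact law of $(j,\xi)$ is within a factor $\kappa^2$ of $Q$. The inexact law has density $h(\xi)u$ relative to the exact one, where $u=\bar\rho(j)/\rho(j)$.

Put $F=E[hu\mid j,\xi^j]$ and $\operatorname{Ent}_Qh=E_Q\,d(h,E_Qh)$. Then
$$E\,d(h,F)\ge\kappa^{-2}\Big(\operatorname{Ent}_Qh-\frac1N\sum_i\operatorname{Ent}_QE_Q[h\mid\xi^i]\Big)\ge\frac{\operatorname{Ent}_Qh}{2\kappa^2}\ge\frac{E\Psi(h)}{2\kappa^4}.$$
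The middle inequality holds because relative entropy from a product measure is at least the sum of the marginal relative entropies.

Since $X_t^\star$ is a function of $(j,\xi^j)$, Lemma 3(a) gives $I_t\le(1-c)J_t+C\bar e_t$. By (5) and Lemma 2,
$$D_0\le D_T-c\sum_tJ_t+C\sum_t\bar e_t,\qquad D_0\le C\sum_t(J_t+\bar e_t).$$
Consequently,
$$D(\mu\hat P_{\rm BS}\|\pi)\le\lambda D(\mu\|\pi)+C\sum_t\bar e_t.\tag{11}$$
The claims about the invariant law follow as for Theorem 1. ∎

## 5 Inexact PGAS for state-space models

Let $dx$ be a probability measure, let $\gamma_t=\prod_{s\le t}f_s(x_s\mid x_{s-1})g_s(x_s)$, and use the bootstrap proposals $r_t=f_t$. The exact PGAS and PGBS kernels are then identical [4, Proposition 1]. Suppose that we can simulate from $f_t$ but can only evaluate an approximation $\hat f_t$. We use
$$\hat\rho_t(i)\propto g_t(x_t^i)\,\hat f_{t+1}(z_1\mid x_t^i).$$

**Theorem 3.** *Suppose that $f_t,\hat f_t,g_t$ take values in $[\kappa^{-1},\kappa]$ and that $|\log(\hat f_t/f_t)|\le\varepsilon$. For all $T$ and all $N\ge2$, the invariant law of inexact PGAS satisfies*
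$$D(\hat\pi\|\pi)\le CT\varepsilon^2/N^2.$$

*Proof.* Assumptions (A1)–(A3) hold with $\kappa^4$ in place of $\kappa$, and $e_t\le C\varepsilon^2$. By Theorem 1 we may assume that $N$ exceeds any given constant.

The law of the particle values does not depend on how the ancestors of the reference are chosen. Given all values, the ancestor indices are independent, as in [5, 17]. Each follows the backward weights, computed with $\hat f$ for the reference and with $f$ for the other particles. So inexact PGAS equals the PGBS sampler that uses $\hat f$ at time $t$ only when $j_{t+1}$ points to the reference.

For that sampler, $\bar\rho_t=\rho_t+\alpha_t(\hat\rho_t-\rho_t)$, where
$$\alpha_t=\hat{\mathbb P}(j_{t+1}=b_{t+1}\mid\xi_{1:t},X^\star_{t+1:T}).$$
Bounding relative entropy by $\chi^2$ gives $\bar e_t\le C\varepsilon^2\,\hat{\mathbb E}\alpha_t^2$. We show that $\alpha_t\le C/N$ in every iteration of the chain started from $\pi$.

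Call $\mu$ *$B$-regular* if each coordinate, given all the others, has density at most $B$. The law $\pi$ is $\kappa^6$-regular. Start from a $B$-regular $\mu$ and use the original labels. Fix $t$, and let $Y$ consist of the values and backward indices at all times other than $t$, together with the forward ancestors before time $t$.

Given $Y$, consider the density of $(x_t^{1:N},j_t)$ with respect to the product of $(dx)^{N-1}$, the conditional law $\mu(dx_t\mid X'_{-t})$, and the uniform law on indices. It is proportional to the product of:

- $N-1$ predictive densities at time $t$, each in $[\kappa^{-1},\kappa]$ and each involving one $x_t^i$;
- $N-1$ predictive densities at time $t+1$, each changing by a factor of at most $1+C/N$ when one $x_t^i$ changes;
- the probabilities of $j_t$ and $j_{t-1}$, each in $[c/N,C/N]$.

Factors outside the time range are omitted. Changing one argument thus changes this density by at most a constant factor, so each pair $(x_t^i,j_t)$ has marginal density in $[c,C]$. Summing over $i<N$, and treating $i=N$ separately, we get
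$$C_1^{-1}dx\le\hat{\mathbb P}(j_t\ne N,\ X_t^\star\in dx\mid Y)\le C_1\,dx,$$
$$\hat{\mathbb P}(j_t=N,\ X_t^\star\in dx\mid Y)\le\frac{C_1B}N\,dx,$$
where $C_1$ depends only on $\kappa$.

The output is therefore $(C_1+C_1B/N)$-regular, and $\alpha_{t-1}\le C_1^2B/N$ by the tower property. With $B=\max(2C_1,\kappa^6)$ and $N\ge2C_1$, regularity is preserved at every iteration. Now (11) gives $D(\pi\hat P_{\rm AS}^n\|\pi)\le CT\varepsilon^2/N^2$ for all $n$. Let $n\to\infty$. ∎

## 6 Inexact PGAS for non-Markovian models

Consider the latent variable model
$$\gamma_t(x_{1:t})=\prod_{s\le t}f(x_s\mid x_{1:s-1})\,g(y_s\mid x_{1:s}).$$
Let $v_s$ bound, for all $t$, the change in the logarithm of factor $t+s$ when only $x_{1:t}$ is changed. Put $\Delta_\ell=\sum_{s>\ell}v_s$.

**Corollary 1.** *Suppose that $W_t(p)\le\kappa W_t(p')$ for all $t,p,p'$, and that $\sum_sv_s(1+\log s)\le\kappa$. Let $\hat\pi$ be the invariant law of PGAS truncated at level $\ell$, or at adaptively chosen levels of at least $\ell$. Then, for all $T$ and all $N\ge2$,*
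$$D(\hat\pi\|\pi)\le\frac{CT\Delta_\ell^2}N,\qquad\Big(\frac1T\sum_t\|\hat\pi_t-\pi_t\|_{\rm TV}^2\Big)^{1/2}\le\frac{C\Delta_\ell}{\sqrt N}.$$

*Proof.* The ratios of $H_t$ in (A1) are at most $e^{\Delta_0}$. We have $m_\ell\le2\Delta_\ell$ and $\sum_\ell\Delta_\ell/\ell\le\kappa$, which gives (A2). The logarithm of the omitted factors varies by at most $\Delta_\ell$ across particles. This gives (A3), and Hoeffding's lemma gives $e_t\le\Delta_\ell^2/8$. Apply Theorem 1. ∎

The condition is much weaker than the exponential decay in [4, Proposition 2]. It also covers simulators $S_t=\Phi(S_{t-1},x_t)$ with independent innovations $x_t$ proposed from their prior. It suffices that $\Phi$ contracts a bounded metric space uniformly and that the log-likelihoods are uniformly Lipschitz in $S_t$. No transition density for $S_t$ is needed.

## 7 Lower bounds

Section 3.3 shows that the order in Theorem 2 is attained. We now do the same for Theorems 1 and 3. In both examples $\mathsf X=\{-1,1\}$, the proposals are uniform, $0<\beta\le1/2$, and $\kappa$ is an absolute constant.

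Reweighting a population of signs with mean $m$ by $1+\tau x$ gives the mean
$$m+\frac{\tau(1-m^2)}{1+\tau m}.\tag{12}$$

### 7.1 Truncation

Divide time into blocks of length $L=4N+2$, with $T$ a multiple of $L$. The prior is uniform. At the last time of each block, the target gains the factor $e^{\beta x_s}$, where $s$ is the first time of that block. Then $\pi$ is a product measure, under which $x_s$ has mean $\tau=\tanh\beta$.

**Proposition 2.** *For PGAS truncated at level $1$, we have $\mathcal E\le T\beta^2/2$ and $D(\hat\pi\|\pi)\ge T\tau^2/(40N)$.*

*Proof.* The first bound is Hoeffding's lemma. Fix a block, let $\hat m$ be the mean of $x_s$ under $\hat\pi$, and follow the average $m$ of coordinate $s$ over the particles. At time $s$ its expectation is $\hat m/N$.

The next $4N$ resampling steps are uniform. Each preserves the expectation of $m$ and multiplies that of $1-m^2$ by $1-1/N$. The latter expectation is then at most $e^{-4}$.

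In the following step only the ancestor of the reference is reweighted. By (12), the expectation of $m$ rises by at most $\tau e^{-4}$. That of $1-m^2$ grows by a factor of at most $e^{2\beta}<3$.

At the end of the block, all ancestors are drawn independently with weights $e^{\beta x_s}$, and no later draw depends on coordinate $s$. Stationarity and (12) give
$$\hat m\le\hat m/N+7\tau e^{-4},$$
so $\hat m\le\tau/2$. By Pinsker's inequality, each of the $T/L\ge T/(5N)$ blocks contributes relative entropy at least $\tau^2/8$. ∎

### 7.2 An approximate transition density

Take $f_t=g_t=1$ with respect to the uniform law, and let $T$ be even. Let $\hat f_t(x'\mid x)=1+\beta xx'$ for even $t$, and $\hat f_t=1$ for odd $t$. We may take $\varepsilon=2\beta$.

**Proposition 3.** *The stationary relative entropy is at least $T\beta^2/36$ for PGBS, and at least $T\beta^2/(36N^2)$ for PGAS.*

*Proof.* Fix an even $t$, and let $\hat m$ be the stationary mean of $x_{t-1}x_t$. Use the backward representation from Section 5. The index $j_t$ is uniform and independent of the values. The variable $m=X_t^\star N^{-1}\sum_ix_{t-1}^i$ has mean $\hat m/N^2$. Its square is independent of $j_t$ and has mean $1/N$.

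The conditional mean of $X^\star_{t-1}X_t^\star$ is $m$ if $f$ is used, and is (12) with $\tau=\beta$ if $\hat f$ is used. PGBS always uses $\hat f$, which gives $\hat m\ge\beta/3$. PGAS uses it with probability $1/N$, which gives $\hat m\ge\beta/(3N)$. Apply Pinsker's inequality to the $T/2$ pairs. ∎

## 8 Discussion

With exact weights, PGAS and PGBS are time reversals of each other and have the same asymptotic variances. With approximate weights they differ. Additional particles remove the bias of PGAS at a rate independent of the record length, while PGBS can ignore the data entirely for every $N$. This gives a reason to prefer ancestor sampling when the weights must be approximated, even in models where the exact kernels coincide.

Two limitations remain. First, (A1) excludes unbounded models, including the Gaussian experiments of [4], so the results identify a mechanism for those observations without covering them. Second, the example in Section 7.1 has memory of length comparable to $N$. For a fixed non-Markovian model with exponentially decaying memory, the order $N^{-2}$ of Theorem 3 may hold as well, but we have not proved this.

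## Appendix A: Proofs

### A.1 Proof of Lemma 2

We first turn (A2) into a mixing bound.

**Lemma 5.** *There is a nonincreasing sequence $\delta_n\le2\log\kappa$, with $\sum_{n\ge1}\delta_n/n\le C$, such that for all $p,p'\in\mathsf X^t$ and $t+n<u\le T$,*
$$\pi(x_{t+n+1:u}\mid p,x_{u+1:T})\le e^{\delta_n}\,\pi(x_{t+n+1:u}\mid p',x_{u+1:T}).$$

*Proof.* Split the future as $(y,v)$ with $y\in\mathsf X^n$, and put
$$g(y,v)=\frac{\pi(p,y,v)}{\pi(p',y,v)},\qquad\bar g(v)=\int g(y,v)\,\pi(dy\mid p',v)=\frac{\pi(p,v)}{\pi(p',v)}.$$
Let $\delta_n$ be the supremum over $t,p,p'$ of the oscillation of $\log\bar g$, and zero if no such split exists. Normalizing gives the claimed inequality. Averaging reduces oscillation, so $\delta_n$ is nonincreasing and $\delta_n\le m_0\le2\log\kappa$.

Let $\ell=\lfloor\sqrt n\rfloor\ge1$. Couple $\pi(dy\mid p',v)$ and $\pi(dy\mid p',v')$ by drawing up to $\ell-1$ blocks of length $\ell$, from right to left. Whatever has been drawn, the next blocks can be made equal with probability at least $e^{-m_0}\ge\kappa^{-2}$. After the first success, all remaining coordinates can be made equal with probability at least $e^{-m_\ell}$. So the two laws of $y_{1:\ell}$ are within total variation distance $m_\ell+(1-\kappa^{-2})^{\ell-1}$.

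Up to a factor $e^{\pm m_\ell}$, the function $g$ equals a function of $y_{1:\ell}$ whose values differ by a factor of at most $\kappa^2$. Hence
$$\delta_n\le2m_\ell+\kappa^2\big(m_\ell+(1-\kappa^{-2})^{\ell-1}\big).$$
Finally, $\sum_{n:\lfloor\sqrt n\rfloor=\ell}1/n\le3/\ell$, so (A2) gives the summability. ∎

The next lemma is a version of the quasi-factorization inequality of [14, 15] that does not require small $\delta$.

**Lemma 6.** *Suppose that $\mathbb P(U\in\cdot\mid V=v)\le e^\delta\,\mathbb P(U\in\cdot\mid V=v')$ for all $v,v'$, where $\delta\le2\log\kappa$. Then*
$$D(U)\le D(U\mid V)+\zeta\,D(U,V),\qquad\zeta=\min(C\delta,1-c).$$

*Proof.* Put $a=D(U\mid V)$, $b=D(V)$ and $\sigma=\int\hat{\mathbb P}(dv)\,\mathbb P(U\in\cdot\mid v)$. By convexity, $D(\hat{\mathbb P}_U\|\sigma)\le a$, which settles the case $\delta=0$.

Otherwise, let $g=\log(d\sigma/d\mathbb P_U)$. Since $|g|\le\delta$, we have $\sigma(g^2)\le C\sigma(g)=CD(\sigma\|\mathbb P_U)$. For $0<s\le1/\delta$, the variational formula for relative entropy gives
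$$\hat{\mathbb P}_U(g)\le\frac{a+\log\sigma(e^{sg})}s\le\frac as+\sigma(g)+s\,\sigma(g^2).$$
Since $D(U)=D(\hat{\mathbb P}_U\|\sigma)+\hat{\mathbb P}_U(g)$, it follows that
$$D(U)\le(1+1/s)a+(1+Cs)D(\sigma\|\mathbb P_U).\tag{13}$$

First, $|e^g-1|\le C\delta\|\hat{\mathbb P}_V-\mathbb P_V\|_{\rm TV}$. The $\chi^2$ bound and Pinsker's inequality give $D(\sigma\|\mathbb P_U)\le C\delta^2b$. Taking $s=1/\delta$ in (13) proves the claim with coefficient $C\delta$.

Second, $\mathbb P(U\in\cdot\mid v)\ge\kappa^{-2}\mathbb P_U$. Convexity and data processing give $D(\sigma\|\mathbb P_U)\le(1-\kappa^{-2})b$. A small constant $s$ in (13) then yields $D(U)\le C_2a+(1-c)b$, with $C_2\ge1$. Average this with $D(U)\le a+b$, giving weight $1/(2C_2)$ to the former. This proves the claim with coefficient $1-c$, for a smaller $c$. ∎

*Proof (Lemma 2).* Write $\zeta_n$ for the coefficient in Lemma 6 at $\delta=\delta_n$. For an integer interval $(s,u]$, put
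$$A(s,u)=D(X_{s+1:u}\mid G_{1:s},X_{u+1:T}),\qquad S(s,u)=\sum_{s<i\le u}(I_i+J_i).$$
Let $s<t\le t'<u$ and $n=t'-t$. Put $Y=(G_{1:s},X_{u+1:T})$, $V=G_{s+1:t}$ and $U=X_{t'+1:u}$. The chain rule and (5) give
$$A(s,u)=A(s,t')+D(U\mid Y),\qquad D(U\mid V,Y)\le A(t,u),$$
$$D(U,V\mid Y)\le D_t-D(Y)\le A(s,u)+S(s,u).$$

Under $\mathbb P$, the law of $U$ given $(V,Y)$ is a mixture of the laws $\pi(dx_{t'+1:u}\mid p,X_{u+1:T})$, $p\in\mathsf X^t$. By Lemma 5 we may apply Lemma 6 conditionally on $Y$. This gives
$$(1-\zeta_n)A(s,u)\le A(s,t')+A(t,u)+\zeta_nS(s,u).\tag{14}$$

Let $K(L)\ge1$ be the least constant such that $A\le K(L)S$ on all intervals of length at most $L$. Since $A(t-1,t)=I_t$, inequality (14) with $n=0$ gives $K(2)\le C$.

Now let $L<u-s\le3L/2$ and $n=\lfloor\sqrt{L/2}\rfloor$. The interval $(u-L,s+L]$ has length at least $L/2$, so it contains $n$ disjoint intervals of length $n$. One of them, $(t,t']$, satisfies $S(t,t')\le S(s,u)/n$. Both $(s,t']$ and $(t,u]$ have length at most $L$, and $S(s,t')+S(t,u)=S(s,u)+S(t,t')$. Thus (14) yields
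$$K(\lfloor3L/2\rfloor)\le K(L)\,\frac{1+1/n+\zeta_n}{1-\zeta_n}.$$
Iterate from $L=2$. The successive values of $n$ grow geometrically, so by Lemma 5 and Cauchy condensation the terms $1/n+\zeta_n$ have sum at most $C$. Since also $\zeta_n\le1-c$, we get $\sup_LK(L)\le C$. As $A(0,T)=D_0$, the first claim follows.

For the second claim, let $K'(L)\ge1$ be the least constant such that $\sum_{s<i\le u}D(X_i)\le K'(L)D(X_{s+1:u})$ on intervals of length at most $L$. Clearly $K'(8)\le8$. In the construction above, choose instead the interval $(t,t']$ with the smallest sum of $D(X_i)$. Lemmas 5 and 6 give
$$D(X_{s+1:t})+D(X_{t'+1:u})\le(1+\zeta_n)D(X_{s+1:u}).$$
Hence $K'(\lfloor3L/2\rfloor)\le K'(L)(1+\zeta_n)/(1-1/n)$ for $L\ge8$, and the same iteration applies. ∎

### A.2 Proof of Lemma 3

(a) We have $E\Psi(F)=E\Psi(h)+E[h\Psi(u)]-E\,d(hu,F)$ and $\Psi(u)\le(u-1)^2$. It remains to check that
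$$d(s,v)\le C_k\big(d(su,v)+s(u-1)^2\big).$$
By homogeneity, take $s=1$. Put $\varphi(y)=e^y-1-y$ and $y=\log(v/u)$. Then $d(1,v)=\varphi(y+\log u)$ and $d(u,v)=u\varphi(y)$. If $|y|\le1+2\log k$, both values of $\varphi$ are comparable to the squares of their arguments, and $|\log u|\le k|u-1|$. Otherwise $\varphi(y+\log u)\le C_k\varphi(y)$.

(b) Scale $q$ so that $\sum_i\nu_i(q_i)=N$. Then $k^{-1}\le q\le k$. Write $q_i=q_i(y^i)$, $g_i=g(i,y^i)$, and $E_\nu$ for expectation under the product law. Under that law, $\sum_iq_ig_i$ has independent terms and mean zero. Therefore
$$E\big[E(g\mid y^{1:N})^2\big]=E_\nu\frac{(\sum_iq_ig_i)^2}{N\sum_iq_i}\le\frac k{N^2}\sum_iE_\nu(q_ig_i)^2\le\frac{k^2}NEg^2.$$

(c) Choose $v_0\in(0,1/2)$ with $(1+\eta)\Psi(2v_0)\ge1$. If $v<v_0$, then $\Psi(v)\le1$. In that case either $s\le2v_0$ or $(v-s)^2\ge v_0^2$, and the claim follows.

If $v\ge v_0$, then $(\log v)^2\le C_\eta\Psi(v)$. Convexity and Young's inequality give
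$$\Psi(v)\le\Psi(s)+(v-s)\log v\le\Psi(s)+\frac\eta{1+\eta}\Psi(v)+C_\eta(v-s)^2.$$
Rearranging finishes the proof. ∎
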